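# A NEARLY OPTIMAL PARALLEL VARIABLE METRIC ALGORITHM FOR SMOOTH CONVEX FUNCTIONS WITH SLOWLY DECAYING HESSIAN EIGENVALUES

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The gain from computing $p$ gradients at a time is determined, up to a logarithmic factor and in the worst case over finite dimensions, for a class of convex functions. The Hessians are Hölder continuous or smoother, and their $j$th eigenvalue is at most $Lj^{-\alpha}$, where $0<\alpha<1$. A variable metric algorithm with random probes is introduced, and a lower bound is proved for all randomized algorithms. For Lipschitz Hessians the number of rounds passes through up to three ranges as $p$ grows. It falls like $p^{-\alpha/(2+\alpha)}$, then like $p^{-\alpha/(2+7\alpha)}$, and then not at all. Random probes are essential: for every $p$, deterministic algorithms obey the lower bound for $p=1$.

## INTRODUCTION

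Straeter (ref. 1) proposed that $p$ processors evaluate gradients along fixed basis vectors and that the results be used to correct a metric. For strongly positive quadratics, under conditions on the updates, he proved termination in one cycle when $p$ equals the dimension and convergence in Hilbert space. Later parallel and block updates are described in references 2 and 3. The Hilbert space theorem gives no rate, and so it leaves a question. What do $p$ processors gain when the dimension is too large for a basis ever to be exhausted?

If only the norm of the Hessian is bounded, they gain essentially nothing (refs. 4 and 5; see also ref. 6). If each processor returns a whole Hessian, and the Hessian is Lipschitz, the number of rounds is of order $\epsilon^{-2/7}$ (refs. 7 to 9). For Hessians with decaying eigenvalues, Liu and others (ref. 10) gave serial gradient methods and a serial lower bound for quadratics. Zhang and others (ref. 11), improving on references 12 and 13, showed that about $k+k^{1/7}\epsilon^{-2/7}$ iterations are necessary and sufficient when an exact Hessian is supplied every $k$ iterations. None of these results gives the dependence on $p$ when the eigenvalues decay.

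The purpose of this paper is to find that dependence. Fix $\alpha>0$ and $0<\nu\le2$. Consider convex $C^2$ functions $J$ on $\mathbb R^d$ which have a minimizer $x^*$ with $\|x^*\|\le D$ and satisfy, for all $x,w,j$,

$$\lambda_j(J''(x))\le Lj^{-\alpha},\tag{1}$$

$$\|J''(x+w)+J''(x-w)-2J''(x)\|\le\rho\|w\|^\nu.\tag{2}$$

Condition (1) holds if the Schatten norm $\|J''\|_{1/\alpha}=(\sum_j\lambda_j^{1/\alpha})^\alpha$ is at most $L$. Thus $\alpha=1/2$ covers a Hilbert–Schmidt bound. Condition (2) covers Hölder Hessians ($\nu<1$), Lipschitz Hessians ($\nu=1$), and Lipschitz third derivatives ($\nu=2$).

In one *round*, an algorithm chooses any $p$ points and receives the exact values and gradients there. Other computation is free, and the constants of the class are known. Let $T(p)$ be the least number of rounds which suffices, in every finite dimension, to reach error at most $\epsilon$ with probability $2/3$. Let $T_{\rm det}(p)$ be the corresponding number for deterministic algorithms. Put $Q=LD^2/\epsilon$, assumed to be at least 1, and $E=\rho D^{2+\nu}/\epsilon$. Define

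$$R_1=\Big(\frac Q{p^\alpha}\Big)^{\frac1{2+\alpha}},\qquad R_2=\Big(\frac{E^{2\alpha}Q^\nu}{p^{\alpha\nu}}\Big)^{\frac1{\alpha(4+3\nu)+2\nu}},\qquad R_3=E^{\frac2{4+3\nu}},$$

$$R(p)=\min\{\sqrt Q,\ 1+R_1+R_2+R_3\}.$$

The following results are established, with positive constants $c,C$ depending only on $\alpha$ and $\nu$.

1. For every $\alpha>0$, the algorithm below gives $T(p)\le C\,R(p)\log^3(2+Q)$.
2. For $0<\alpha<1$, $T(p)\ge c\,R(p)-1$.
3. For $0<\alpha<1$ and every $p$, $T_{\rm det}(p)\ge c\,R(1)-1$.
4. For convex quadratics in a given dimension $d$ with $\|J''\|\le L$, randomized algorithms need at least $c\min\{d/p,\sqrt Q\}-1$ rounds. This is sharp in order and is a converse to Straeter's one-cycle theorem.

Results 2 and 3 hold even in the smaller class $\|J''\|_{1/\alpha}\le L$.

## SYMBOLS

| | |
|---|---|
| $B,M$ | metrics |
| $c,C$ | positive constants depending only on $\alpha,\nu$; their values may change |
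| $g$ | gradient of $J$ |
| $\ell$ | $\log(2+Q)$ |
| $p$ | degree of parallelism |
| $q$ | $2+\nu$ |
| $r$ | rank parameter |
| $\beta$ | $Lr^{-\alpha}$ |
| $\lambda_j$ | $j$th largest eigenvalue |
| $(\cdot,\cdot)$ | inner product |
| $\Vert v\Vert_M$ | $(v,Mv)^{1/2}$ |
| $A\le B$ | $B-A$ is positive semidefinite |

## RANDOMIZED PARALLEL VARIABLE METRIC ALGORITHM

A *cycle* acts on a function

$$\varphi(x)=J(x)/\mu+\tfrac12\|x-y\|^2.$$

It starts from a point $a$ and a number $\Gamma>0$, which is intended to bound $\varphi(a)-\min\varphi$. Write $H=J''(a)$. By (2), the quotient $[g(a+hv)-g(a-hv)]/2h$ differs from $Hv$ by at most $\rho h^\nu\|v\|^{1+\nu}$. Two gradients therefore give $Hv$ to any prescribed accuracy.

Step 1. Let $t=\lceil1/\alpha\rceil$ and draw a $d\times9r$ standard Gaussian matrix $\Omega$. By $t$ successive multiplications, with the columns treated in parallel, compute $Y$ such that $\|Y-H^t\Omega\|\le\beta^t$. Let $P$ be the orthogonal projector onto the range of $Y$. If $d\le r$, take $P=I$ instead.

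Step 2. Multiply an orthonormal basis of the range of $P$ by $H$, to obtain a symmetric $\hat H=P\hat HP$ with $\|\hat H-PHP\|\le\beta$. Put

$$B=16\beta I+2\hat H.$$

This is a multiple of the identity with at most $9r$ rank-one corrections.

Step 3. Put

$$K=\max\{1,\ 46\beta/\mu,\ (\rho/\mu)^{2/q}\Gamma^{\nu/q}\},\qquad s=\sqrt{\Gamma/K},$$

$$M=\frac2K\Big(\frac B\mu+I\Big)+27I,\qquad N=\lceil160\sqrt K\rceil,\qquad n=\lceil\log_4N\rceil.$$

With $t_j=1-2^{-j}$ and $\sigma=\sum_{j=1}^n16^{-j}$, define

$$\psi(v)=\frac{\varphi(a+sv)-\min\varphi}\Gamma,\qquad F(v)=\sum_{j=1}^n16^{-j}\psi(t_jv).$$

The unknown constant $\min\varphi$ does not affect gradients. Starting from $u_0=v_0=0$ and $\tau_0=1$, take $N$ accelerated gradient steps (ref. 14):

$$v_{i+1}=u_i-M^{-1}\nabla F(u_i),\qquad \tau_{i+1}=\tfrac12\Big(1+\sqrt{1+4\tau_i^2}\Big),$$

$$u_{i+1}=v_{i+1}+\frac{\tau_i-1}{\tau_{i+1}}(v_{i+1}-v_i).$$

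Return $a+s\bar t\,v_N$, where $\bar t=\sigma^{-1}\sum_j16^{-j}t_j$.

A cycle uses at most $C\big(\lceil r/p\rceil+\sqrt K\log(2+K)\big)$ rounds, whether or not $\Gamma$ is a valid bound.

The cycles are placed inside the accelerated proximal scheme of reference 7, with a fixed parameter. Given an integer $m$, put

$$\gamma=\frac{\epsilon m^2}{4D^2},\qquad \Delta_0=Dm^{-3/2},\qquad a_i=\frac i{2\gamma},\qquad A_i=\frac{i(i+1)}{4\gamma}.$$

Start with $x_0=z_0=0$. For $i=1,\dots,m$, set $y_i=(A_{i-1}x_{i-1}+a_iz_{i-1})/A_i$, find $x_i$ with

$$\|g(x_i)/\gamma+x_i-y_i\|\le\Delta_0,\tag{3}$$

and set $z_i=z_{i-1}-a_ig(x_i)$. The output is $x_m$.

To find $x_i$, make trials with $\Delta=\Delta_0,2\Delta_0,4\Delta_0,\dots$ until the result satisfies (3). A trial uses $y=y_i$ and starts at that point. Let $h\ge0$ be the least integer with $2^h\gamma\ge L$. For each of $\mu=2^h\gamma,2^{h-1}\gamma,\dots,\gamma$, reset $\Gamma=\Delta^2$ and perform five cycles, multiplying $\Gamma$ by $3/4$ after each. At $\mu=\gamma$, continue until $\Gamma\le\Delta_0^2/(2+2L/\gamma)$.

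## PROPERTIES OF THE METRICS

Step 1 is randomized subspace iteration, and the first proof follows the analysis in reference 15.

**Theorem 1:** With probability at least $1-2e^{-r/2}$,

$$H\le B\le4H+46\beta I.\tag{4}$$

Proof: Suppose first that $d>r$. In an eigenbasis of $H$, split $H^t$ into its leading $r\times r$ part $\Lambda_1$ and the remainder $\Lambda_2$. Split the rows of $\Omega$ correspondingly. By (1), $\lambda_j^t\le\beta^tr/j$ for $j>r$. Hence $\|\Lambda_2\|\le\beta^t$, and the Frobenius norm satisfies $\|\Lambda_2\|_F\le\beta^t\sqrt r$.

By the standard Gaussian estimates (refs. 15 and 16), each of

$$\sigma_{\min}(\Omega_1)\ge\sqrt{9r}-\sqrt r-u,\qquad \|\Lambda_2\Omega_2\|\le\|\Lambda_2\|_F+(\sqrt{9r}+u)\|\Lambda_2\|$$

fails with probability at most $e^{-u^2/2}$. Take $u=\sqrt r$.

If $v=(v_1,v_2)$ is a unit vector with $Pv=0$, then $\|\Omega^TH^tv\|\le\beta^t$. Therefore $\sqrt r\,\|\Lambda_1v_1\|\le\beta^t+5\sqrt r\,\beta^t$, and so $\|H^tv\|\le7\beta^t$. Jensen's inequality gives $(v,Hv)\le7\beta$. Thus $(I-P)H(I-P)\le7\beta I$, which is also true when $P=I$. It follows that

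$$H\le2PHP+14\beta I,\qquad PHP\le2H+14\beta I.$$

Since $2PHP+14\beta I\le B\le2PHP+18\beta I$, (4) follows. ∎

The next theorem explains the averaging in step 3. The curvature of each term of $F$, except the last, is controlled by the value of the following term.

**Theorem 2:** Suppose that (4) holds and $\varphi(a)-\min\varphi\le\Gamma$. Let $v^*$ minimize $\psi$. Then:

(a) $\|v^*\|_M^2\le186K$.

(b) If $F(v)\le\sigma$ and $\|v\|\le N$, then $F''\le M$ on the Euclidean unit ball about $v$.

Proof: Here $\psi\ge0$ and $\psi(0)\le1$. Strong convexity gives $\|v^*\|^2\le2K$. With $H_0=\psi''(0)$, (4) gives

$$2H_0+27I\le M\le8H_0+29I.$$

By the choice of $K$, $\psi$ satisfies (2) with constant 1. Convexity and integration, respectively, then give

$$\psi''(x+w)\le2\psi''(x)+\|w\|^\nu I,\tag{5}$$

$$|\psi(x+w)+\psi(x-w)-2\psi(x)-(w,\psi''(x)w)|\le\tfrac12\|w\|^q.\tag{6}$$

For (a), assume $v^*\neq0$ and put $e=v^*/\|v^*\|$ and $u=\min\{1,\|v^*\|/2\}$. Since $\psi$ decreases from $0$ to $v^*$, we have $\psi(0)+\psi(2ue)-2\psi(ue)\le1$. By (6), $(e,\psi''(ue)e)\le u^{-2}+1/2$. By (5), $(e,H_0e)\le4u^{-2}$. Hence $(v^*,H_0v^*)\le16K$, which proves (a).

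For (b), let $e$ be any unit vector, let $0<\theta\le1$, and let $x=(1-\theta)z$. Convexity gives

$$\psi(x\pm e)\le(1-\theta)\psi(z)+\theta\psi(\pm e/\theta).$$

Add these two inequalities and apply (6) at $x$ and at $0$. Since $q\le4$, the result is

$$\psi''(x)\le H_0/\theta+\big(2\psi(z)+2+\theta^{-3}\big)I.$$

For $j<n$, use this with $x=t_jv$ and $z=t_{j+1}v$, for which $\theta\ge2^{-j-1}$. For $j=n$, use (5) at $0$. Summation gives

$$F''(v)\le H_0+\big(32F(v)+9+16^{-n}\|v\|^\nu\big)I\le H_0+13I,$$

because $\sigma\le1/15$ and $\|v\|\le4^n$. The function $F$ also satisfies (5). Thus $F''\le2H_0+27I\le M$ within distance 1 of $v$. ∎

## CONVERGENCE RESULTS

**Theorem 3:** Under the hypotheses of theorem 2, the cycle returns a point at which $\varphi-\min\varphi\le3\Gamma/4$.

Proof: It is first shown by induction that, for $i\le N$,

$$F(v_i)+\tfrac12\|u_i-v_i\|_M^2\le\sigma,\qquad\|v_i\|\le i.\tag{7}$$

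This holds for $i=0$. Suppose that it holds for some $i<N$. Then $\|u_i-v_i\|_M\le0.37$. Since $M\ge27I$, the $M$-unit ball about $u_i$ lies in the Euclidean unit ball about $v_i$, where $F''\le M$.

Let $\kappa=\|\nabla F(u_i)\|_{M^{-1}}$. Convexity gives $F(u_i)\le\sigma+0.37\kappa$. A steepest descent step of $M$-length 1 gives $0\le F(u_i)-\kappa+1/2$. Hence $\kappa\le1$, so $v_{i+1}$ lies in that ball. The quadratic upper bound and convexity now give, for every $z$,

$$F(v_{i+1})+\tfrac12\|v_{i+1}-z\|_M^2\le F(z)+\tfrac12\|u_i-z\|_M^2.\tag{8}$$

The choice $z=v_i$ proves (7) for $i+1$, since the momentum coefficient lies in $[0,1]$.

Next take $z=(1-1/\tau_i)v_i+v^*/\tau_i$ in (8) and multiply by $\tau_i^2$. Since $\tau_i^2-\tau_i=\tau_{i-1}^2$, the quantity

$$\tau_i^2\big(F(v_{i+1})-F(v^*)\big)+\tfrac12\|\tau_iv_{i+1}-(\tau_i-1)v_i-v^*\|_M^2$$

is nonincreasing and at most $\|v^*\|_M^2/2$. Also $\tau_{N-1}\ge N/2$, $\sigma\ge1/16$, and, by convexity, $F(v^*)\le\sigma/2$. Therefore

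$$F(v_N)\le\sigma/2+372K/N^2\le3\sigma/4.$$

Jensen's inequality gives $\psi(\bar tv_N)\le3/4$. ∎

**Theorem 4:** For $\alpha>0$ and $0<\nu\le2$, $T(p)\le C\ell^3R(p)$.

Proof: The ordinary accelerated gradient method uses $O(\sqrt Q)$ rounds. It may therefore be assumed that $R=1+R_1+R_2+R_3\le\sqrt Q$. Choose

$$k=\max\{1,(Q/R^2)^{1/\alpha}/p\},\qquad m=\lceil R/k\rceil,\qquad r=\lceil C_0kp\ell\rceil,$$

where $C_0$ is a large constant. The inequalities $R\ge R_1,R_2,R_3$ give

$$k\le R,\qquad Qr^{-\alpha}\le R^2,\qquad E^2k^\nu\le R^{4+3\nu}.\tag{9}$$

Suppose for the moment that (4) holds in every cycle.

*The trials.* Write $\varphi_\mu$ for $\varphi$, and let $\delta_i$ be the distance from $y_i$ to the minimizer of $\varphi_\gamma$. The minimizers for $\mu\ge\gamma$ are no farther from $y_i$. Let $\Delta\ge\delta_i$.

For the first value of $\mu$ we have $\varphi_\mu''\le2I$, so the initial error is at most $\Delta^2$. By theorem 3, five cycles reduce it to $\Delta^2/4$. Moreover,

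$$2\varphi_{2\mu}=\varphi_\mu+\tfrac12\|\cdot-y_i\|^2.$$

Thus an error of $\Delta^2/4$ for $\varphi_{2\mu}$ implies an error of at most $\Delta^2/2+\delta_i^2/2\le\Delta^2$ for $\varphi_\mu$. Every bound $\Gamma$ in this trial is therefore valid. The last one implies (3), because $\varphi_\gamma''\le(1+L/\gamma)I$.

Put $d_i=x_i-y_i$. By (3) and strong convexity, $\delta_i\le\|d_i\|+\Delta_0$. Hence every trial made at step $i$ has

$$\Delta\le2(\|d_i\|+\Delta_0).\tag{10}$$

*The outer steps.* Let $\mathcal E_i=A_i(J(x_i)-J(x^*))+\frac12\|z_i-x^*\|^2$. Convexity, the inequality $\gamma a_i^2\le A_i$, and (3) give

$$\mathcal E_i-\mathcal E_{i-1}\le A_i(g(x_i),d_i)+\tfrac12a_i^2\|g(x_i)\|^2\le\frac{i(i+1)}8\big(\Delta_0^2-\|d_i\|^2\big).$$

Summation gives $\mathcal E_m+\frac18\sum i^2\|d_i\|^2\le D^2$. In particular, $J(x_m)-J(x^*)\le D^2/A_m\le\epsilon$. Since $\nu/q\le1/2$, Hölder's inequality also gives

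$$\sum_{i=1}^m(\|d_i\|+\Delta_0)^{\nu/q}\le CD^{\nu/q}m^{1-3\nu/(2q)}.\tag{11}$$

*The count.* By (10), $\Delta\le8D$. Also $m\le2\sqrt Q$ and $E\le Q^{5/2}$. Each outer step therefore has $O(\ell)$ trials of $O(\ell)$ cycles, and $\log(2+K)=O(\ell)$ throughout. Let $K_i$ be the largest $K$ used at step $i$. By (9) to (11),

$$\sum_i\sqrt{K_i}\le C\Big(m+\sqrt{Qr^{-\alpha}}+(Em^{-\nu/2})^{1/q}\Big)\le CR.\tag{12}$$

The total number of rounds is at most $C\ell^3(mk+R)\le C\ell^3R$.

Such a run has $O(m\ell^2)$ cycles. For large $C_0$, theorem 1 shows that (4) holds in all of them with probability at least $2/3$. The algorithm is stopped if it exceeds its budget. ∎

For $\nu=1$, the last term in (12) reproduces the exchange rate between gradients and exact Hessians found in reference 11. The proof above also allows approximate metrics and other values of $\nu$.

## EXAMPLE PROBLEMS AND LOWER BOUNDS

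### Quadratic functions

The first example resists $k$ rounds although its dimension is only of order $kp$. The Gaussian conditioning is in the spirit of reference 17, which bounds the total number of queries. Here a residual is followed from round to round.

Let $n=240kp$. Let the $(n-4p)\times n$ matrix $G$ and the vector $f\in\mathbb R^n$ have independent $N(0,1/n)$ entries.

**Theorem 5:** Suppose that an algorithm knows $f$ and, in each of $k$ rounds, chooses $p$ vectors $x$ and receives $Gx$ and $G^TGx$. With probability at least $0.96$, all its queries satisfy

$$|(f,x)|\le\sqrt{60k}\,\|Gx\|.\tag{13}$$

Proof: Fix the algorithm's random seed. By adding queries if necessary, assume that the span $X_t$ of the first $t$ rounds has dimension $tp$. Put $Y_t=GX_t$. Reveal $G$ on $X_t$ and $G^T$ on $Y_t$; this determines all the answers. Each observation is linear in $G$ and is chosen from earlier observations. By orthogonal invariance and induction, the remaining part of $G$, from $X_t^\perp$ to $Y_t^\perp$, conditionally has independent $N(0,1/n)$ entries.

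Vectors $w_t\in Y_t$ are now constructed so that $e_t=f-G^Tw_t$ is orthogonal to $X_t$. Start with $w_0=0$. Let the columns of $V$ be an orthonormal basis of $X_{t+1}\cap X_t^\perp$, and let $Z$ be the projection of $GV$ onto $Y_t^\perp$. Put

$$\zeta=V^Te_t,\qquad u=Z(Z^TZ)^{-1}\zeta,\qquad w_{t+1}=w_t+u.$$

Since $u\perp GX_t$, the vector $G^Tu$ has no component in $X_t$. Its component in the range of $V$ is $V\zeta$. Thus $e_{t+1}\perp X_{t+1}$. Given the past and $Z$, the component of $G^Tu$ in $X_{t+1}^\perp$ is centered Gaussian, with variance $\|u\|^2/n$ in each of $n'=n-(t+1)p$ coordinates.

An $N\times p$ standard Gaussian matrix $Z_0$ satisfies $\mathbb E(Z_0^TZ_0)^{-1}=I/(N-p-1)$ when $N>p+1$. Since $\zeta$ is determined before $Z$ is seen, conditionally on the past

$$\mathbb E\|u\|^2=\frac{n\|\zeta\|^2}{n'-4p-1}\le2\|e_t\|^2,$$

$$\mathbb E\|e_{t+1}\|^2=\|e_t\|^2-\|\zeta\|^2+\frac{n'\|\zeta\|^2}{n'-4p-1}\le\Big(1+\frac1{24k}\Big)\|e_t\|^2.$$

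Here $\|\zeta\|\le\|e_t\|$ and $n'-4p-1\ge n/2$ were used. The increments $u$ are mutually orthogonal and $\mathbb E\|f\|^2=1$. Hence $\mathbb E\|w_k\|^2\le2ke^{1/24}\le2.1k$.

For $x\in X_k$ we have $(f,x)=(w_k,Gx)$. Markov's inequality completes the proof. ∎

Two more facts are needed. First, the matrix obtained by appending $f$ to $G$ as a row has norm at most 3, except with probability $e^{-n/2}$ (ref. 16). Second, let $f_0$ be the projection of $f$ onto $\ker G$, and put $\bar x=f_0/\|f_0\|^2$. Then

$$G\bar x=0,\qquad(f,\bar x)=1,\qquad\mathbb E\|\bar x\|^2=\frac n{4p-2}\le120k.\tag{14}$$

**Corollary:** For every $\alpha>0$, $T(p)\ge cR_1-1$. For convex quadratics on $\mathbb R^d$ with $\|J''\|\le L$ and $\|x^*\|\le D$, at least $c\min\{d/p,\sqrt Q\}-1$ rounds are needed.

Proof: Take $J(x)=\frac12\|Gx\|^2+\frac12(1-(f,x))^2$ and count the output as a query in round $k$. With probability above $0.8$, the following hold together: inequality (13), $\|J''\|\le9$, and $\|\bar x\|^2\le1200k$. The minimum is zero, whereas (13) implies $J(x)\ge1/(2+120k)$.

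Rescale the radius to $D$ and this error to $2\epsilon$. The Hessian then has norm at most $Ck^2\epsilon/D^2$ and rank at most $240kp$. It meets the Schatten bound if $Ck^{2+\alpha}p^\alpha\le Q$. It meets the conditions of the second assertion if $Ck^2\le Q$ and $240kp\le d$. Averaging gives a fixed function on which the algorithm fails with probability above $1/3$. ∎

The second bound is sharp in order, since $d+1$ evaluations determine a quadratic and $O(\sqrt Q)$ gradients always suffice.

### Chains of blocks

Assume from now on that $0<\alpha<1$. Copies of the preceding example will be arranged so that they must be solved one after another. Maxima with offsets go back to Nemirovski (ref. 4), and smoothed versions are used in references 5 and 8. A wall against distant queries is used in reference 6. The wall below must also obey (1), which is possible because $\alpha<1$.

A *block* is a convex, 4-Lipschitz function $b$ on $\mathbb R^n$, with derivatives of orders 1 to 4 bounded by an absolute constant, together with a vector $z$ such that $b(tz)=1-t$ for $t\ge0$.

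Fix an integer $h\ge6$ with $h/(h+1)\ge\alpha$. Let $\xi_0,\dots,\xi_m$ be independent, with density $\omega$ proportional to $(1-4t^2)_+^h$, and put

$$S(y)=\mathbb E\max_{0\le i\le m}(y_i+\xi_i).$$

The function $S$ is convex and nondecreasing, and $S(y)\ge\max y_i$. An entry more than 1 below the largest can be deleted without changing $S$ nearby.

Take blocks $(b_i,z_i)$ and $d\times n$ matrices $U_i$, $i=1,\dots,m$, whose columns together are orthonormal. With $\delta=d^{-\alpha}$, define

$$W(x)=\sqrt{\delta^{-2}+\|x\|^2}-\delta^{-1},\qquad y_0(x)=W(x)-5m-1,$$

$$y_i(x)=b_i(U_i^Tx)-4i,\qquad J(x)=S(y_0(x),\dots,y_m(x)).\tag{15}$$

**Theorem 6:** The function $J$ is convex and has derivatives of orders 1 to 4 bounded by $C$. It satisfies (2) with constant $C$, and $\|J''\|_{1/\alpha}\le Cn^\alpha$. If $25m^2\sum\|z_i\|^2\le D_0^2\le2/\delta$, then $J$ has a minimizer of norm at most $D_0$, and $\min J\le-5m$.

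Proof: Convexity is immediate. Let $\varpi$ be the joint density of $\xi$, let $w$ be a direction, and let $1\le j\le3$. The ratio $\partial_w^j\varpi/\varpi$ is a sum, over multi-indices $\kappa$ with $|\kappa|=j$, of bounded multiples of

$$w^\kappa\prod_i\omega^{(\kappa_i)}(\xi_i)/\omega(\xi_i).$$

Each factor with $\kappa_i>0$ has mean zero, and it has finite variance because $h\ge6$. Terms with different supports are therefore orthogonal. Only boundedly many terms share a support, so the ratio has $L^2$ norm at most $C\|w\|^j$.

Place one derivative on the maximum, which is 1-Lipschitz, and the others on the density. This bounds the first four derivatives of $S$ independently of $m$. The map $x\mapsto(y_i(x))$ also has bounded derivatives of these orders, because the $U_i$ have orthogonal ranges. The same is then true of $J$. The left side of (2) is at most $C\min\{1,\|w\|^2\}\le C\|w\|^\nu$.

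Put $\pi_i=\partial_iS$, so that $\pi_i\ge0$ and $\sum\pi_i=1$. Let $\bar\omega(t)=\int_t^\infty\omega$. Inspection near $t=1/2$ gives $\omega\le C\bar\omega^{h/(h+1)}\le C\bar\omega^\alpha$. With $\theta_i=\max_{l\ne i}(y_l+\xi_l)-y_i$, Jensen's inequality gives

$$\pi_i=\mathbb E\,\bar\omega(\theta_i),\qquad \partial_i^2S=\mathbb E\,\omega(\theta_i)\le C\pi_i^\alpha.$$

The matrix $S''$ has nonpositive off-diagonal entries and zero row sums, so it is at most twice its diagonal. By the chain rule,

$$0\le J''\le\delta I+C\,\nabla W\nabla W^T+C\sum_{i=1}^m\pi_i^\alpha U_iU_i^T.$$

The three terms have Schatten norms at most $1$, $C$, and $Cn^\alpha$.

Finally, let $\hat x=5m\sum U_iz_i$. At $\hat x$, every $y_i$ with $i\ge1$ is at least 2 below $y_0$. Since $W(\hat x)\le\delta D_0^2/2\le1$, it follows that $J(\hat x)=y_0(\hat x)\le-5m$. As $J\ge y_0$ everywhere, a minimizer exists and has norm at most $\|\hat x\|\le D_0$. ∎

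**Theorem 7:** Let $m,k$ be positive integers. Let either $n=240kp$, or $n=k=1$. For sufficiently large $d$, every randomized algorithm using fewer than $mk/2-1$ rounds has error at least $m$, with probability at least $0.7$, on some function (15) with a minimizer of norm at most $D_0=Cm^{3/2}k$. For deterministic algorithms the same holds with $n=k$.

Proof: *The blocks.* If $n=k=1$, use the linear block $b(x)=1-x_1$. Otherwise use independent copies of

$$b(x)=\sqrt{1+\|Gx\|^2}-\frac{(f,x)}{\sqrt{60k}},\qquad z=\sqrt{60k}\,\bar x,$$

replacing a copy by the linear block if $\|G\|$ or $\|f\|$ exceeds 3. By theorem 5, $k$ rounds of evaluations of such a random block find a negative value with probability at most $0.04+e^{-120}\le1/20$.

By (14), $25m^2\sum\|z_i\|^2\le D_0^2$ except with probability $1/10$. Choose $(U_1,\dots,U_m)$ uniformly and independently of the blocks. Count the output as a query in one more round.

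*A simulation.* Run the algorithm against the following oracle, which has a *level* $j$, initially 1. In each round it evaluates $b_j(U_j^Tx)$ at the queries. If any value is negative, it raises $j$ by one, and it does so at most once in that round. It then answers using (15) with the entries $i>j$ deleted. The simulation ends if the level reaches $m+1$.

Call a level *short* if it is left after fewer than $k$ rounds have begun at it. If $k=1$, no level is short. Otherwise, condition on the seed, all the $U_i$, and the earlier blocks. If level $j$ is short, a negative value of $b_j$ has been found within $k$ rounds of its evaluation. This has probability at most $1/20$.

Thus, except with probability $1/10$, at most $m/2$ levels are short. Reaching level $m+1$ then requires at least $mk/2$ rounds, so the level stays at most $m$.

*The later blocks are hidden.* A query $x$ in a round begun at level $j$ depends on the frames only through $U_1,\dots,U_j$. The remaining columns are conditionally uniform in the orthogonal complement. Hence

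$$\mathbb E\sum_{i>j}\|U_i^Tx\|^2\le\frac{mn}{d-mn}\|x\|^2.$$

There are at most $pmk$ queries. Put $\eta^2=10pm^2kn/(d-mn)$. Except with probability $1/10$, every query satisfies

$$|b_i(U_i^Tx)-1|\le4\eta\|x\|\qquad(i>j).\tag{16}$$

Now $W(x)\ge\frac13\min\{\delta\|x\|^2,\|x\|\}$, and $\delta/\eta^2$ grows like $d^{1-\alpha}$. For large $d$, therefore, $W\ge5m+2$ on the sphere $4\eta\|x\|=1$, and also $D_0^2\le2/\delta$.

Let $j'\in\{j,j+1\}$ be the level used for the answer. There are two cases.

- If $4\eta\|x\|\le1$, then $b_{j'}(U_{j'}^Tx)\ge0$. This follows from the rule of the oracle when $j'=j$, and from (16) when $j'=j+1$. Hence $y_{j'}\ge-4j'$, while $y_i\le-4j'-2$ for $i>j'$.
- If $4\eta\|x\|>1$, convexity of $W$ gives $y_0\ge4\eta\|x\|$, while (16) gives $y_i\le y_0-3$ for $i>j'$.

In both cases the deleted entries affect neither the value nor the gradient, and $J(x)\ge-4m$. By induction over the rounds, the simulated run is the true run on $J$. Theorem 6 shows that its error is at least $m$. The exceptional probabilities total at most $0.3$, and averaging gives a fixed function.

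*Deterministic algorithms.* Use the block

$$b(x)=\Big(1+\sum_{i<k}(x_i-x_{i+1})^2\Big)^{1/2}-\frac{x_1}{\sqrt k},\qquad z=\sqrt k\,(1,\dots,1).$$

By the Cauchy–Schwarz inequality, $b(x)\ge0$ when $x_k=0$. After seeing the queries of round $t$, choose the $t$th of the $mk$ columns orthogonal to the earlier columns and to all queries so far. This is possible for large $d$.

At the new queries, the block containing this column is nonnegative and all later blocks equal 1, so the later blocks can be deleted. The answers involve only the first $t$ columns and are consistent with all later choices. Again $J\ge-4m$ at every query. ∎

**Theorem 8:** If $0<\alpha<1$ and $0<\nu\le2$, then

$$cR(p)-1\le T(p)\le C\ell^3R(p),\qquad T_{\rm det}(p)\ge cR(1)-1.$$

The lower bounds hold for functions with $\|J''\|_{1/\alpha}\le L$.

Proof: The upper bound is theorem 4. Replace the function of theorem 7 by $(2\epsilon/m)J(D_0x/D)$. By theorem 6, it belongs to the class if

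$$C(mk)^2n^\alpha\le Q,\qquad Cm^{4+3\nu}k^{4+2\nu}\le E^2.\tag{17}$$

In that case $T(p)+1\ge mk/2$.

Dividing $Q$ and $E$ by a constant changes $R(p)$ by at most a constant factor. The constants in (17), including the factor 240 in $n$, can therefore be absorbed in this way. The assertion is trivial when $R(p)$ is bounded by a constant. Otherwise there are three cases.

- If $R_1$ is the largest of the three terms, apply the corollary to theorem 5.
- If $R_3$ is the largest, take $n=k=1$ and $m=\lfloor\min\{\sqrt Q,R_3\}\rfloor$.
- If $R_2$ is the largest, put $k_0=(Q/R_2^2)^{1/\alpha}/p$. Then $R_2^2(k_0p)^\alpha=Q$ and $R_2^{4+3\nu}=E^2k_0^\nu$. The inequalities $R_2\ge R_3$ and $R_2\ge R_1$ give $1\le k_0\le R_2$. The choices $k=\lfloor k_0\rfloor$ and $m=\lfloor R_2/k_0\rfloor$ satisfy (17), and $mk\ge R_2/4$.

For deterministic algorithms $n=k$, so the last two cases apply with $p$ replaced by 1. In the first case use the classical quadratic (ref. 14)

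$$\tfrac12(1-x_1)^2+\tfrac12\sum_{i<k}(x_i-x_{i+1})^2,$$

with its coordinate directions chosen as in the last part of the proof of theorem 7. Its Hessian has rank $k$ and norm at most 4. It vanishes at a point of norm $\sqrt k$, and it is at least $1/(2k)$ when $x_k=0$. After rescaling, it forces $k$ rounds whenever $Ck^{2+\alpha}\le Q$. ∎

Table 1 illustrates the theorem for Lipschitz Hessians of bounded Hilbert–Schmidt norm.

TABLE 1.- ROUNDS REQUIRED FOR $\alpha=1/2$, $\nu=1$, AND $E=Q$

| Degree of parallelism | Randomized, up to logarithms | Deterministic, lower bound |
|---|---|---|
| $1\le p\le Q^{1/3}$ | $Q^{2/5}p^{-1/5}$ | $Q^{2/5}$ |
| $Q^{1/3}\le p\le Q^{6/7}$ | $Q^{4/11}p^{-1/11}$ | $Q^{2/5}$ |
| $p\ge Q^{6/7}$ | $Q^{2/7}$ | $Q^{2/5}$ |

## CONCLUDING REMARKS

For convex functions satisfying (1) and (2) with $0<\alpha<1$, the dimension-independent gain from $p$ parallel gradients has been determined within a factor of order $\log^3(2+Q)$. Spending the processors on corrections to a metric is nearly optimal, provided that the probes are random. Only the first of the three ranges is explained by quadratics. In the second, the cost comes from rebuilding the metric as the Hessian changes. For Lipschitz Hessians, the third range attains the rate of methods that are given the whole Hessian, with a number of processors independent of the dimension.

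The results count evaluations in exact arithmetic. The nonquadratic examples require a large dimension, and the algorithm is analyzed only in finite dimensions. For $\alpha\ge1$ the upper bound and the quadratic lower bound remain valid, but optimality of the full formula is not claimed.
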